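\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\obs}{\mathit{obs}}
\newcommand{\ini}{\text{in}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\SSS}{\mathcal{S}}

\title{\LARGE \bf
A Short Proof of Local Opacity Conditions for Distributed\\
Discrete Event Systems with Observable Shared Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruekprasert and Cai gave local sufficient conditions for the current-state and initial-state opacity of a parallel composition of discrete event systems whose shared events are observable. We prove all four of their theorems by one short, self-contained argument. It takes a secret run of the global system and deletes and inserts unobservable events of a single component. Neither the intruder nor any other component can see these edits. The same argument gives a weaker sufficient condition, in which only the edited components must keep their unobservable events private.
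\end{abstract}

\section{Introduction}

An intruder who watches the messages of a distributed system may learn facts that the system should keep secret. \emph{Opacity} rules this out by requiring that each secret behavior look the same as some non-secret one. The notion comes from protocol analysis \cite{mazare} and was carried over to transition systems in \cite{bryans}. For discrete event systems (DESs), its basic forms are current-state opacity (CSO) and initial-state opacity (ISO). See \cite{wu} for a comparison and \cite{yin} for a recent survey.

When a DES is given as a parallel composition, deciding CSO is EXPSPACE-complete, and it is PSPACE-complete when the shared events are observable \cite{masopust}. This cost motivates methods that work with the components, such as \cite{saboori,noori,mohajerani}. Pruekprasert and Cai \cite{pc} assume observable shared events and allow an arbitrary set of global secret states. They show that the global DES is opaque as soon as one local DES is opaque with respect to the projection of the secret. More generally, different parts of the secret may be protected by different local DESs. These statements, for CSO and for ISO, are Theorems 1--4 of \cite{pc}.

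We give a simpler proof of these theorems. Two event sequences of a local DES with the same observation differ by deletions and insertions of unobservable events. We make those deletions and insertions directly in the given global sequence. The edited events belong to no other local DES, so the other local runs and the observation stay as they were.

The proof in \cite{pc} rebuilds the global sequence by an induction with four cases. Two shorter routes can be extracted from work on other problems. Masopust and Yin \cite[proof of Theorem~11]{masopust} cut the sequences of all local DESs into blocks and interleave the blocks. This shows that the observer of the composition is the composition of the observers (see also \cite{noori}). Komenda and Masopust \cite[Lemma~5]{komenda} replace one local sequence by another, using the law that a projection retaining all shared events distributes over parallel composition \cite{wonham}. Our proof uses no case analysis on events, block decomposition, observer, or distributive law. Remark~\ref{rem compare} compares the arguments in detail.

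The contribution is the proof, and we claim no novelty for the statements of its two lemmas. Lemma~\ref{lem runs} is standard. Lemma~\ref{lem edit} is a form of \cite[Lemma~4]{pc} and \cite[Lemma~5]{komenda} that involves only sequences. It is also an instance of the folklore fact that two words agreeing on their common alphabet can be merged. Deleting and inserting hidden events is a familiar idea in information-flow security, notably in Mantel's work on composition \cite{mantel}.

Section~\ref{sec des} describes the systems and Section~\ref{sec problem} the opacity notions. Section~\ref{sec local} contains the proof. Section~\ref{sec global} gives the weaker sufficient condition and an example, and Section~\ref{sec conclusion} concludes.

\section{Distributed Discrete Event Systems}\label{sec des}

\subsection{Local and Global Systems}

A DES $G=(X,\Sigma,\delta,X_\ini)$ has a state set $X$, an event set $\Sigma$, a partial transition function $\delta: X\times\Sigma\rightharpoonup X$, and a set $X_\ini\subseteq X$ of initial states. We fix local DESs
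\[
G_k=(X_k,\Sigma_k,\delta_k,X_{\ini,k}),\qquad k\in\{1,\ldots,n\}.
\]
We write $x[k]$ for the $k$th entry of a tuple $x$, and $x[k\gets z]$ for the tuple obtained by changing that entry to $z$.

\begin{defn}[Parallel composition \cite{cassandras}]\label{defn product}
The global DES $\GGG=G_1\parallel\cdots\parallel G_n$ is $(\XXX,\Sigma_\GGG,\Delta,\XXX_\ini)$, where $\XXX=\prod_k X_k$, $\Sigma_\GGG=\bigcup_k\Sigma_k$, $\XXX_\ini=\prod_k X_{\ini,k}$, and
\[
\Delta(x,\sigma)[k]=
\begin{cases}
\delta_k(x[k],\sigma)&\text{if }\sigma\in\Sigma_k,\\
x[k]&\text{otherwise.}
\end{cases}
\]
The state $\Delta(x,\sigma)$ is defined exactly when all its entries are.
\end{defn}

This is the iterated binary composition of \cite{pc}, written for $n$ factors at once.

\subsection{Event Sequences and Runs}

For a DES $G$, the partial map $\delta^*(\cdot,\alpha)$ applies the events of $\alpha\in\Sigma^*$ in order. It is the identity when $\alpha$ is empty. A pair $(x,\alpha)\in X\times\Sigma^*$ is a \emph{run} if $\delta^*(x,\alpha)$ is defined. Its \emph{first state} is $x$ and its \emph{last state} is $\delta^*(x,\alpha)$. The run is \emph{initialized} if $x\in X_\ini$.

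The projection $\pi_k:\Sigma_\GGG^*\to\Sigma_k^*$ erases the events outside $\Sigma_k$. The \emph{$k$th component} of $(x,\alpha)\in\XXX\times\Sigma_\GGG^*$ is the pair $(x[k],\pi_k(\alpha))$.

\begin{lem}\label{lem runs}
A pair $(x,\alpha)$ is a run of $\GGG$ if and only if all its components are runs. Its first and last states are then the tuples of their first and last states.
\end{lem}
\begin{proof}
Definition~\ref{defn product} says that $\Delta(\cdot,\sigma)$ is the Cartesian product of the partial maps $\delta_k^*(\cdot,\pi_k(\sigma))$. Such products compose entry by entry. Hence $\Delta^*(\cdot,\alpha)$ is the Cartesian product of the partial maps $\delta_k^*(\cdot,\pi_k(\alpha))$.
\end{proof}

\section{Problem Formulation}\label{sec problem}

\subsection{Notions of Opacity}

The intruder sees the events in a set $\Sigma_\obs\subseteq\Sigma_\GGG$, and the projection $\pi_\obs$ erases all others. The \emph{observation} of a local or global run $(x,\alpha)$ is $\pi_\obs(\alpha)$.

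CSO and ISO differ only in which state of a run the intruder asks about. We call it the \emph{tested state}: the last state for CSO, and the first state for ISO.

\begin{defn}[CSO and ISO]\label{defn opacity}
Let $G$ be a local DES or the global DES, and let $T$ and $S$ be sets of its states. Then $G$ is \emph{$(T,S)$-opaque} if, for every initialized run with tested state in $T$, there is an initialized run with the same observation and with tested state outside $S$. It is \emph{opaque w.r.t.\ $S$} if it is $(S,S)$-opaque.
\end{defn}

\begin{remark}\label{rem relaxed}
As printed, Definition~3 and condition (14) of \cite{pc} let the second run for ISO start at a state that is not initial. Lemma~3 of \cite{pc} and the usual definition \cite{wu} require an initial state. We call the former variant \emph{relaxed ISO} and cover both. From now on, ``opaque'' refers to any one of CSO, ISO, and relaxed ISO, with the same choice for the local and global DESs.
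\end{remark}

\subsection{Local Verification Problem}

We are given a set $\SSS\subseteq\XXX$ of secret states, and we want to deduce that $\GGG$ is opaque w.r.t.\ $\SSS$ from properties of individual local DESs. For a set $\mathcal{T}\subseteq\XXX$, put $\mathcal{T}[i]=\{t[i]\mid t\in\mathcal{T}\}$.

The local conditions (9) and (14) of \cite{pc} concern a subset $\SSS_j\subseteq\SSS$. In our terms, they say that $G_i$ is $(\SSS_j[i],\SSS[i])$-opaque, for CSO and for relaxed ISO respectively. For ISO, \cite{pc} also takes $\SSS\subseteq\XXX_\ini$, which we will not need.

\section{Local Opacity Verification}\label{sec local}

\subsection{Shared Events}

The standing assumption of \cite{pc} is the following.

\begin{asm}\label{asm shared}
$\Sigma_i\cap\Sigma_k\subseteq\Sigma_\obs$ whenever $i\neq k$.
\end{asm}

Let $U_i=\Sigma_i\setminus\Sigma_\obs$. We call $U_i$ \emph{private} if it is disjoint from $\Sigma_k$ for all $k\neq i$. Assumption~\ref{asm shared} says that every $U_i$ is private.

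\begin{lem}\label{lem edit}
Let $U_i$ be private, and let $\alpha\in\Sigma_\GGG^*$ and $\beta\in\Sigma_i^*$ satisfy $\pi_\obs(\beta)=\pi_\obs(\pi_i(\alpha))$. Then some $\alpha'\in\Sigma_\GGG^*$ satisfies
\begin{equation}\label{eq edit}
\begin{gathered}
\pi_i(\alpha')=\beta,\qquad \pi_\obs(\alpha')=\pi_\obs(\alpha),\\
\pi_k(\alpha')=\pi_k(\alpha)\quad\text{for all }k\neq i.
\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
The sequences $\pi_i(\alpha)$ and $\beta$ agree once their $U_i$-events are erased. So the subsequence $\pi_i(\alpha)$ of $\alpha$ can be turned into $\beta$ by deleting and inserting $U_i$-events, one at a time. Make these edits inside $\alpha$, putting each inserted event just after its predecessor in the subsequence, or at the front if it has none. The result $\alpha'$ has $\pi_i(\alpha')=\beta$. The other projections in \eqref{eq edit} erase $U_i$, so the edits do not change them.
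\end{proof}

For instance, let $\Sigma_i=\{a,b,u,v\}$, $U_i=\{u,v\}$, and $c\notin\Sigma_i$. For $\alpha=ucacb$ and $\beta=avbu$, one deletion and two insertions give $\alpha'=cavcbu$.

\subsection{Local Current-state and Initial-state Opacity}

The next statement comprises Theorems 2 and 4 of \cite{pc}. Its last sentence, the case $m=1$, comprises Theorems 1 and 3 of \cite{pc}.

\begin{thm}[Pruekprasert and Cai]\label{thm main}
Suppose that Assumption~\ref{asm shared} holds, and let $\SSS=\SSS_1\cup\cdots\cup\SSS_m\subseteq\XXX$. If for each $j$ some $G_i$ is $(\SSS_j[i],\SSS[i])$-opaque, then $\GGG$ is opaque w.r.t.\ $\SSS$. In particular, if some $G_i$ is opaque w.r.t.\ $\SSS[i]$, then $\GGG$ is opaque w.r.t.\ $\SSS$.
\end{thm}
\begin{proof}
Let $(x,\alpha)$ be an initialized run of $\GGG$ with tested state $s\in\SSS_j$, and take the index $i$ given for $j$. By Lemma~\ref{lem runs}, the $i$th component of $(x,\alpha)$ is an initialized run with tested state $s[i]\in\SSS_j[i]$. The hypothesis gives a run $(z,\beta)$ of $G_i$ with the same observation as this component and with tested state $q\notin\SSS[i]$.

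Take $\alpha'$ from Lemma~\ref{lem edit}. The pair $(x[i\gets z],\alpha')$ has $i$th component $(z,\beta)$, and its other components are those of $(x,\alpha)$. By Lemma~\ref{lem runs}, it is a run of $\GGG$ with tested state $s[i\gets q]$, which lies outside $\SSS$ because $q\notin\SSS[i]$. It has the same observation as $(x,\alpha)$, and it is initialized whenever $(z,\beta)$ is.
\end{proof}

\begin{remark}\label{rem compare}
The earlier arguments also rely on the content of Lemma~\ref{lem runs}, and they would also finish by applying the local hypothesis. The difference lies in how they obtain $\alpha'$.
\begin{enumerate}
\item Lemma~4 of \cite{pc} uses induction on the length of $\alpha$, carrying the states along and treating four types of last event. Its Cases 2 and 3 take the replacement sequence to end with the last event of $\alpha$. This needs a small repair: it fails for $\alpha=a$ and $\beta=au$ with $a$ observable and $u\in U_i$. In Lemma~\ref{lem edit}, a trailing $u$ is an insertion like any other.

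\item The proof of \cite[Lemma~5]{komenda} regards the $n+1$ requirements in \eqref{eq edit} as a parallel composition of one-word languages. It shows that this language is nonempty by computing its observation. The construction of a sequence is left to the quoted distributive law, whose proof must be added to make the argument self-contained.

\item The interleaving in \cite[proof of Theorem~11]{masopust} is the shortest direct construction that we know in the literature. For an observation of length $\ell$, it cuts each of $n$ local sequences into $\ell+1$ unobservable blocks and assembles a global sequence from the $n(\ell+1)$ blocks. It is written for local sequences with a common observation, so sequences over different observable alphabets must first be aligned. The identities in \eqref{eq edit} are then checked on the assembled sequence.
\end{enumerate}
All three produce a synchronization of the local runs anew. But $\alpha$ already is such a synchronization, and editing keeps it. There is nothing to align or assemble, and $n$ of the $n+1$ identities hold because their events were never touched.
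\end{remark}

\begin{remark}\label{rem needed}
As observed in \cite{pc}, Assumption~\ref{asm shared} cannot simply be omitted. One example serves for all three notions. Let $\Sigma_\obs=\{a\}$. Let $G_1$ have events $a,u$ and states $0,1$, both initial, where $u$ swaps the states and $a$ is a self-loop at $0$ only. Appending $u$ to a run changes its last state. Prepending $u$ lets the run start from the other state. Thus $G_1$ is opaque w.r.t.\ $\{0\}$, and also w.r.t.\ $\{1\}$.

Let $G_2$ have event set $\{u\}$, a single state $0$ that is initial, and no transitions. The only run of $G_1\parallel G_2$ with observation $a$ starts and ends at $(0,0)$. Hence $G_1\parallel G_2$ is not opaque w.r.t.\ $\{(0,0)\}$.
\end{remark}

\section{Opacity Verification of the Global System}\label{sec global}

The proof of Theorem~\ref{thm main} uses privacy for only one index at a time, and it changes only one entry of the tested state. To take advantage of this, define for $s\in\SSS$
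\[
\SSS[i\mid s]=\{q\in X_i\mid s[i\gets q]\in\SSS\}\subseteq\SSS[i].
\]

\begin{thm}\label{thm section}
Let $\SSS\subseteq\XXX$. Suppose that for each $s\in\SSS$ there is an index $i$ such that $U_i$ is private and $G_i$ is $(\{s[i]\},\SSS[i\mid s])$-opaque. Then $\GGG$ is opaque w.r.t.\ $\SSS$.
\end{thm}
\begin{proof}
Follow the proof of Theorem~\ref{thm main}, taking the index $i$ given for the tested state $s$. Lemma~\ref{lem edit} applies because $U_i$ is private. The local hypothesis now gives $q\notin\SSS[i\mid s]$, which means exactly that $s[i\gets q]\notin\SSS$.
\end{proof}

Each opacity test in Theorem~\ref{thm section} still concerns a single local DES. The constructions in Remark~\ref{rem compare} could also be adapted to prove it, by first merging the local DESs other than $G_i$ into one.

As an example for CSO, keep $G_1$ and $\Sigma_\obs=\{a\}$ from Remark~\ref{rem needed}. Let $G_2$ and $G_3$ now each have states $0,1$, initial state $0$, and a transition from $0$ to $1$ on an event $v$. Give $G_2$ also a self-loop on $a$ at $1$, and put $\Sigma_2=\{a,v\}$ and $\Sigma_3=\{v\}$. Take
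\[
\SSS=\{(0,0,0),\,(1,1,1)\}.
\]
Theorem~\ref{thm main} does not apply, for two reasons: the shared event $v$ is unobservable, and $\SSS[i]=X_i$ for every $i$. However, $U_1=\{u\}$ is private, and $\SSS[1\mid s]=\{s[1]\}$ for both $s\in\SSS$. Since $G_1$ is CSO w.r.t.\ $\{0\}$ and w.r.t.\ $\{1\}$, Theorem~\ref{thm section} shows that $G_1\parallel G_2\parallel G_3$ is CSO w.r.t.\ $\SSS$.

\section{Conclusions}\label{sec conclusion}

When shared events are observable, the unobservable events of one local DES can be edited inside a global sequence without affecting the observation or the other local runs. Together with the definition of parallel composition, this fact proves the four sufficient conditions of \cite{pc} for CSO and ISO. The same proof requires privacy only of the edited local DESs, and it requires the new local state to avoid only $\SSS[i\mid s]$ rather than all of $\SSS[i]$.

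\end{document}
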